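# Learning High-Dimensional Markov Forests with Dirichlet Parameters: Pruned Spanning Trees Are Polynomially Suboptimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact recovery of a forest-structured graphical model with $d$ nodes and $k$ edges is studied when the parameters are random. They are drawn from the standard conjugate prior, under which every edge table is Dirichlet$(\alpha)$. Both $\alpha$ and the alphabet size $r$ are fixed. Let $\omega=r(r-1)\alpha$ and $\lambda=\min\{(r-1)^2/2,\omega\}$. It is shown that, as $k\to\infty$, the optimal number of samples has order $(k\log^m k)^{1/\lambda}\log d$, for an explicit $m\in\{0,1,2(r-1)\}$. The lower bound is a strong converse for a uniformly random forest. The upper bound holds for every forest and is attained by a variant of Prim's algorithm that thresholds each change of parent.

The thresholded Chow-Liu algorithm needs $k^{1/\lambda+1/\omega}$ samples on a star. So does every method that prunes a max-weight spanning tree built from a symmetric pairwise score with random tie-breaking. When $\log d=k^{o(1)}$, this is polynomially more than the optimum, and for $\alpha\le (r-1)/(2r)$ the exponent doubles.

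**Keywords:** Graphical models, Forest distributions, Dirichlet priors, Strong converse, Sample complexity.

## 1. Introduction

A tree-structured distribution is usually learned by the algorithm of Chow and Liu (1968), which finds a max-weight spanning tree of the empirical mutual informations. If the graph may be disconnected, weak edges are then deleted. Tan, Anandkumar and Willsky (2010a, 2011) analyzed this procedure under the name CLThres. They gave a scaling law in which the number of samples $n$ is nearly logarithmic in the number of variables $d$. They also gave a strong converse, of order at most $\log d$, for a uniformly random forest.

Their scaling law requires two quantities to stay bounded away from zero: the smallest mutual information on an edge (A1) and the smallest pairwise probability (A2). Neither does so when the parameters of a growing forest are drawn at random, as they are in Bayesian structure learning. This raises three questions.

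1. How must $n$ scale with $d$ and the number of edges $k$ for typical parameters?
2. Can the optimal scaling be reached by choosing the threshold, the pruning rule or the edge weights more carefully?
3. If not, does an equally simple algorithm reach it?

### 1.1 Main Contributions

We answer these questions for the symmetric hyper-Dirichlet prior, for every fixed alphabet size $r\ge2$ and parameter $\alpha>0$. Error probabilities are averaged over this prior.

First, we propose PrimThres, which applies a threshold during the construction of the forest. Without knowing $k$ or $\alpha$, it recovers every forest once $n\gg N:=(k\log^mk)^{1/\lambda}\log d$.

Second, we prove a lower bound for methods that prune a max-weight spanning tree. It covers every symmetric pairwise score, with ties broken at random, and it allows an oracle to do the pruning. The bound is determined by a power sum of the degrees and equals $k^{1/\lambda+1/\omega}$ on a star. We show that this is the exact worst-case exponent of CLThres.

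Third, we prove that every estimator fails on a uniformly random forest, with probability tending to one, when $n\ll N$. PrimThres therefore has the optimal order, including the logarithmic factors.

| $r$ | $\alpha$ | Optimal order $N$ | Spanning-tree lower bound on a star |
|---|---|---|---|
| 2 | $1$ (uniform) | $k^2\log d$ | $k^{5/2}$ |
| 2 | $1/2$ (Jeffreys) | $k^2\log d$ | $k^3$ |
| 2 | $1/4$ | $k^2\log^4k\,\log d$ | $k^4$ |
| 3 | $1$ | $k^{1/2}\log d$ | $k^{2/3}$ |
| 3 | $1/9$ | $(k\log k)^{3/2}\log d$ | $k^3$ |

### 1.2 Related Work

Existing theory is largely favorable to Chow-Liu. Bresler and Karzand (2020) gave upper and lower bounds for recovering Ising trees with bounded edge strengths. Nikolakakis et al. (2019) gave nearly matching bounds in terms of the smallest gap between competing mutual informations. Daskalakis and Pan (2021) and Bhattacharyya et al. (2021) proved optimal or near-optimal guarantees for estimating the distribution. For a different algorithm, Gao et al. (2025) obtained minimax rates for poly-forests under a faithfulness condition. These works either prescribe a separation between structures or do not require exact recovery, so they are compatible with our lower bound. We borrow the comparison of edges through empirical conditional mutual information from Bhattacharyya et al., and the use of Hellinger distances on small marginals from Daskalakis and Pan.

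Many forest estimators change the weights or the pruning rule. Examples are penalized likelihood (Edwards et al., 2010), held-out likelihood (Liu et al., 2011) and Bayesian scores (Suzuki, 2018). This is why we treat arbitrary scores and pruning rules. Tan et al. (2010b) identified stars as the hardest Gaussian trees in terms of error exponents at a fixed model size. In our setting the shape changes the power of $k$, and the loss can be avoided.

The closest work on random parameters concerns strong faithfulness. Uhler et al. (2013) bounded the volume of nearly unfaithful Gaussian models, and observed that the weakest of many random edges limits how fast a tree may grow. Lin et al. (2014) found power-logarithm asymptotics for such volumes on fixed Gaussian graphs, and Klimova et al. (2015) studied discrete analogues. Our Lemma 3 is an estimate of this kind. Those papers measure how often a sufficient condition for learning fails, whereas we determine how many samples learning requires. To our knowledge, neither the optimal order nor the polynomial separation has appeared in the literature.

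### 1.3 Organization of Paper

Section 2 defines the model, and Section 3 describes PrimThres. Section 4 bounds its error for a fixed distribution. Section 5 states the scaling law and the two lower bounds, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries and Problem Formulation

Let $\mathcal X=[r]$ and $V=[d]$, with $d\ge3$. Let $\mathcal T_k^d$ be the set of forests $F=(V,E_F)$ with $k$ edges. We observe $n\ge1$ i.i.d. samples from a positive distribution $P$ that is Markov on $F$. The *column* $\mathbf x_i\in\mathcal X^n$ lists the observations of node $i$. We write $\hat P$ for the empirical distribution, and $\hat I(i;j)$ and $\hat I(i;j\mid l)$ for its mutual informations. Logarithms are natural.

Let $H^2(P,R)=\sum_x(\sqrt{P(x)}-\sqrt{R(x)})^2$. We use the standard facts that $H$ is a metric which bounds total variation, that $H^2\le D\le\chi^2$, and that $H^2$ is subadditive over products. Constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $r$ and $\alpha$ unless stated otherwise.

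### 2.1 The Prior

Write $\mathrm{Dir}(\beta)$ for the Dirichlet law with all parameters equal to $\beta$. Choose a root in each component of $F$ and draw, independently,

- a marginal from $\mathrm{Dir}(r\alpha)$ for each root;
- a parent-to-child transition matrix $Q^u$ with i.i.d. $\mathrm{Dir}(\alpha)$ rows for each other node $u$.

The resulting law $\Pi_F$ of $P$ is the symmetric hyper-Dirichlet law (Dawid and Lauritzen, 1993). It is also known as the BDeu prior with equivalent sample size $r^2\alpha$ (Heckerman et al., 1995).

An $r\times r$ table is $\mathrm{Dir}(\alpha)$ exactly when its row sums are $\mathrm{Dir}(r\alpha)$ and its normalized rows are i.i.d. $\mathrm{Dir}(\alpha)$, independent of the sums. Hence every edge marginal is a $\mathrm{Dir}(\alpha)$ table. Since that law is invariant under transposition, a root can be moved across an edge without changing $\Pi_F$. Thus **$\Pi_F$ does not depend on the choice of roots**.

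### 2.2 Problem Statement

Let $\mathbb P_F$ denote probability when $P\sim\Pi_F$ and the samples are drawn from $P$. We seek an estimate $\hat E$ for which $\mathbb P_F(\hat E\ne E_F)$ is small. Define

$$
\mu=\frac{(r-1)^2}{2},\qquad \omega=r(r-1)\alpha,\qquad \lambda=\min\{\mu,\omega\},\qquad
m=\begin{cases}0,&\omega>\mu,\\ 2(r-1),&\omega=\mu,\\ 1,&\omega<\mu.\end{cases}
$$

The critical case $\omega=\mu$ is $\alpha=(r-1)/(2r)$. We also put

$$
\psi(\delta)=\delta^\lambda\log^m(1/\delta),\qquad N=(k\log^mk)^{1/\lambda}\log d .
$$

A **spanning-tree method** is specified by a symmetric function $s:\mathcal X^n\times\mathcal X^n\to\mathbb R$, which may depend on $n,d,k$ and $\alpha$. It ranks the pairs $\{i,j\}$ by $s(\mathbf x_i,\mathbf x_j)$, breaking ties by independent uniform variables attached to the pairs. It then forms the max-weight spanning tree $\hat T$ and outputs a subset of its edges, chosen in any way. CLThres takes $s=\hat I$ and keeps the edges whose weight is at least a threshold $\epsilon$.

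## 3. The PrimThres Algorithm

The inputs are the samples and a threshold $\epsilon>0$.

1. Compute $\hat I(i;j)$ for all pairs.
2. Mark every node unselected, with key $0$ and no pointer. Set $\hat E=\emptyset$.
3. Select the unselected node $v$ with the largest key, breaking ties by the smallest label. If $v$ points to a node $w$, add $\{v,w\}$ to $\hat E$.
4. For every unselected $u$ with
$$\hat I(u;v)>\mathrm{key}(u)+\epsilon,$$
point $u$ to $v$ and set $\mathrm{key}(u)=\hat I(u;v)$.
5. Repeat Steps 3 and 4 until all nodes are selected.

The running time is $O(nd^2)$. Apart from the margin in Step 4, this is the algorithm of Prim (1957). CLThres requires an edge to improve on the absence of an edge by $\epsilon$. PrimThres also requires it to improve on the current candidate by $\epsilon$. A similar hysteresis is used to stabilize routing trees (Gnawali and Levis, 2012).

## 4. An Error Bound for a Fixed Model

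For an edge $\{u,v\}$ and a node $z$ that $v$ separates from $u$, define

$$
g(u,v,z)=\max_{a,a',c}\ \min\{P_{v,z}(a,c),P_{v,z}(a',c)\}\;H^2(P_{u|v=a},P_{u|v=a'}).
$$

This measures how much better $v$ is than $z$ as a neighbor of $u$. Define $g(u,v)$ in the same way, with $\min\{P_v(a),P_v(a')\}$ as the first factor.

Root each component at its smallest label. Let $g_*(P)$ be the minimum of

- $g(u,v)$, over nodes $u$ with parent $v$;
- $g(u,v,z)$ and $g(z,v,u)$, over nodes $u$ with parent $v$ and grandparent $z$.

**Theorem 1 (Error Bound for PrimThres).** *If $g_*(P)>36r\epsilon$, then*

$$P^n(\hat E\ne E_F)\le d^3(n+1)^{r^3}e^{-n\epsilon}.$$

### 4.1 Interpretation of Result

The minimum defining $g_*$ has at most $3k$ terms, whatever the degrees. In particular, it never compares two siblings.

For a fixed $P$ with minimal forest $F$, we have $g_*>0$. If $\epsilon_n\to0$ and $n\epsilon_n/\log n\to\infty$, the error is therefore at most $\exp(-(1-o(1))n\epsilon_n)$. This matches the moderate deviations upper bound of Tan et al. for CLThres.

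From now on we use the threshold

$$
\epsilon_{n,d}=\frac{4\log d+r^3\log(n+1)}{n},\tag{1}
$$

which makes the bound in Theorem 1 equal to $1/d$.

Suppose that all edges have mutual information at least $I_{\inf}$ and all pairwise probabilities are at least $\kappa$, as in (A1) and (A2). Any two rows of a transition matrix then satisfy $D\le\chi^2\le4H^2/\kappa$, so $g_*\ge\kappa^2I_{\inf}/4$. In that setting PrimThres needs only $C(r,\kappa,I_{\inf})\log d$ samples.

## 5. High-Dimensional Scaling Laws

Limits in this section are along arbitrary sequences $(n,d,k)$ with $k\to\infty$ and $d>k$.

### 5.1 An Achievable Scaling Law

**Theorem 2 (Achievability).** *If $n/N\to\infty$, then PrimThres with threshold (1) satisfies*

$$\max_{F\in\mathcal T_k^d}\mathbb P_F(\hat E\ne E_F)\to0 .$$

The proof combines Theorem 1 with the following estimate.

**Lemma 3 (Probability of a Small Gap).** *Let $0<\delta\le1/2$. For every edge $\{u,v\}$ and every path $u,v,z$ of $F$,*

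$$\Pi_F\big(g(u,v)\le\delta\big)\lesssim\psi(\delta),\qquad \Pi_F\big(g(u,v,z)\le\delta\big)\lesssim\psi(\delta).$$

### 5.2 Extremal Structures for Spanning-Tree Methods

Define

$$S(F)=\sum_{v:\ \deg(v)\ge3}\deg(v)^{1+\lambda/\omega}.$$

**Theorem 4 (Lower Bound for Spanning-Tree Methods).** *There is a constant $c>0$ such that, for every forest $F$, every spanning-tree method and every $n\le S(F)^{1/\lambda}$,*

$$\mathbb P_F(E_F\not\subseteq\hat T)\ge c .$$

*If $F$ has $M$ components $F_i$ that each satisfy $n\le S(F_i)^{1/\lambda}$, this probability is at least $1-(1-c)^M$.*

The same power sum controls CLThres from above.

**Proposition 5 (Upper Bound for CLThres).** *For every $\tau\in(0,\lambda)$ there is a constant $C_\tau$ such that CLThres with threshold (1) satisfies, for all $F\in\mathcal T_k^d$,*

$$\mathbb P_F(\hat E\neq E_F)\le 1/d+C_\tau\,(k+S(F))\,\epsilon_{n,d}^{\tau}.$$

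**Corollary 6 (Worst-Case Exponent).** *Let $\nu=1/\lambda+1/\omega$.*

*(a) If $k\ge3$ and $n\le k^\nu$, every spanning-tree method errs with probability at least $c$ on a star with $k$ edges.*

*(b) If $n=o(k^\nu)$ and $d\ge2k$, there are forests in $\mathcal T_k^d$ on which every spanning-tree method errs with probability tending to one.*

*(c) If $n\ge k^{\nu+\zeta}\log d$ for a fixed $\zeta>0$, the error probability of CLThres with threshold (1) tends to zero uniformly over $\mathcal T_k^d$.*

### 5.3 A Strong Converse

**Theorem 7 (Strong Converse).** *Let $F$ be uniform on $\mathcal T_k^d$ and let $P\sim\Pi_F$. If $n/N\to0$, then every estimator, even one that knows $k$ and $\alpha$, satisfies $\mathbb P(\hat E\ne E_F)\to1$.*

Theorems 2 and 7 show that $N$ is the optimal order both for a uniformly random forest and for the worst forest.

### 5.4 Proof Idea

Consider a star with $k$ leaves. Some leaf $u$ is nearly independent of the hub, with rows at squared Hellinger distance about $k^{-1/\lambda}$. Another leaf $z$ is nearly a copy of the hub, disagreeing with it on a fraction of about $k^{-1/\omega}$ of the samples. Only those samples reveal whether $u$ is attached to the hub or to $z$. A pairwise score treats these two candidates symmetrically, so the two small factors multiply. PrimThres reaches the hub before its near-copy and keeps it unless there is significant evidence for a change.

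For the strong converse, we reveal everything except the neighbors of a linear number of leaves. This leaves independent decoding problems, each with order $d$ candidates. We show that each is decoded incorrectly with probability $\gg1/k$.

## 6. Concluding Remarks

For Dirichlet parameters on a fixed alphabet, exact recovery has sample complexity of order $N$. When $\log d=k^{o(1)}$, no spanning-tree method attains this order on all forests, although a small change to Prim's algorithm does. We have not determined the leading constants or removed the slack $k^\zeta\log d$ in Corollary 6(c). Growing alphabets and other priors are also left open.

## Appendix A. Proof of Theorem 1

Let $\mathcal G$ be the event that $D(\hat P_T\|P_T)<\epsilon$ for every set $T$ of three nodes. For one such set, the method of types bounds the failure probability by $(n+1)^{r^3}e^{-n\epsilon}$ (Cover and Thomas, 2006, Ch. 11). It therefore suffices to prove that PrimThres is correct on $\mathcal G$.

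**Lemma 8.** *On $\mathcal G$, the following hold for distinct nodes.*

*(a) If $u$ and $w$ lie in different components, then $\hat I(u;w)<\epsilon$.*

*(b) If $X_u\perp X_w\mid X_v$, then $\hat I(u;w)<\hat I(u;v)+\epsilon-\hat I(u;v\mid w)$.*

*(c) If the path from $u$ to $w$ begins with $u,v,z$, where $w=z$ is allowed, and $g(u,v,z)>36r\epsilon$, then $\hat I(u;w)<\hat I(u;v)-3\epsilon$.*

*(d) If $g(u,v)>36r\epsilon$, then $\hat I(u;v)>4\epsilon$.*

**Proof.** An empirical (conditional) mutual information is the minimum of $D(\hat P\|R)$ over distributions $R$ with the corresponding (conditional) independence. This gives (a). In case (b) it gives $\hat I(u;w\mid v)<\epsilon$, and the claim follows from the chain rule

$$\hat I(u;v)+\hat I(u;w\mid v)=\hat I(u;w)+\hat I(u;v\mid w).$$

For (c), each symbol $c$ has a symbol $c'$ with $P_{w|z}(c'|c)\ge1/r$. By the Markov property, $P_{v,w}(a,c')\ge P_{v,z}(a,c)/r$ for all $a$. Hence $g(u,v,w)>36\epsilon$.

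Let $R$ be any distribution with $X_u\perp X_v\mid X_w$, and fix a value $c$ of $X_w$. The vectors $\sqrt{R(\cdot,a,c)}$, $a\in\mathcal X$, are multiples of one nonnegative unit vector $\eta$. On the other hand, $\sqrt{P(\cdot,a,c)}=\sqrt{P_{v,w}(a,c)}\,\xi_a$, where $\xi_a=\sqrt{P_{u|v=a}}$. The squared distance from $\xi_a$ to the line through $\eta$ is $1-\langle\xi_a,\eta\rangle^2\ge\|\xi_a-\eta\|^2/2$. Keeping two symbols $a\ne a'$ gives

$$H^2(P_{u,v,w},R)\ge\tfrac14\min\{P_{v,w}(a,c),P_{v,w}(a',c)\}\,\|\xi_a-\xi_{a'}\|^2 .$$

Maximizing over $a,a',c$ shows that $H(P_{u,v,w},R)>3\sqrt\epsilon$. On $\mathcal G$, the triangle inequality gives $H(\hat P_{u,v,w},R)>2\sqrt\epsilon$. Thus $\hat I(u;v\mid w)>4\epsilon$, and (b) yields (c). The same argument without conditioning proves (d). ∎

We now show by induction that every non-root node is selected after its parent. Suppose this holds for the selections made so far.

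*Claim: once $v$ is selected, each child $u$ of $v$ points to $v$ for as long as $u$ remains unselected.*

If $u$ has no pointer when $v$ is selected, (d) forces an update. Suppose instead that $u$ points to $w$. By (a), $w$ is in the same component. It was selected before $v$, so it is not a descendant of $v$. The path from $u$ to $w$ therefore begins with $u$, $v$ and the parent of $v$, and (c) forces an update. A node $w'$ selected later, while $u$ is unselected, is not a descendant of $u$. Hence $X_u\perp X_{w'}\mid X_v$, and (b) prevents an update. This proves the claim.

Now let $y$ be an unselected node whose parent is unselected. We show that $y$ is not selected next. Let $u$ be its unselected ancestor closest to the root.

If $u$ is the root, no node of the component has been selected. By (a), both $u$ and $y$ have key $0$, and $u$ has the smaller label.

Otherwise the parent $v$ of $u$ is selected, and $\mathrm{key}(u)=\hat I(u;v)>0$. If $y$ has no pointer, its key is $0$. If $y$ points to $w$, then $w$ is not a descendant of $u$, so either $w=v$ or $X_y\perp X_w\mid X_v$. By (b), and by (c) applied to the downward path from $v$ to $y$,

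$$\mathrm{key}(y)\le\hat I(y;v)+\epsilon<\hat I(u;v)-2\epsilon<\mathrm{key}(u).$$

This completes the induction. By the claim, each non-root node points to its parent when it is selected. By (a), roots have no pointer. Hence $\hat E=E_F$. ∎

## Appendix B. Estimates for the Dirichlet Prior

Put $\rho=r-1$ and $\mathbb D=\{1,\frac12,\frac14,\dots\}$. Define

$$\gamma=\frac{\omega-\mu}{\rho^2}=\frac\alpha\rho+\alpha-\frac12,\qquad \pi(p)=\prod_{j=1}^\rho p_j^{r\alpha}.$$

We repeatedly use the following consequence of the Dirichlet density formula.

**(D)** Where one specified coordinate of a $\mathrm{Dir}(\beta)$ vector is bounded below by a positive constant, the density of the others is $\asymp\prod_i y_i^{\beta-1}$. In particular, this holds where that coordinate is the largest.

### B.1 Proof of Lemma 3

The variable $g(u,v)$ has the same law as it does in a three-node path $u,v,z$, where it is at least $g(u,v,z)$. So it suffices to treat $g=g(u,v,z)$. Root the component at $v$. The table $W=P_{v,z}$ is $\mathrm{Dir}(\alpha)$ and is independent of the i.i.d. rows $Q_1,\dots,Q_r$ of $Q^u$.

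**Step 1: a tree on the alphabet.** For $j\in[\rho]$, let $q_j$ be the maximum, over the columns of $W$, of the $(j+1)$-th largest entry of the column. By the definition of $g$, some $j+1$ rows of $Q^u$ are pairwise within squared Hellinger distance $g/q_j$. A forest with $j-1$ edges cannot connect $j+1$ symbols. We can therefore choose successively the edges $e_1,\dots,e_\rho$ of a spanning tree on $\mathcal X$ so that

$$q_j\,H^2_{e_j}\le g\quad\text{for all }j,\qquad\text{where }H^2_{\{a,a'\}}=H^2(Q_a,Q_{a'}).\tag{2}$$

**Step 2: the table.** Fix the order of the entries within each column, and the position of the largest entry of $W$. The event $\{q_j\le p_j\ \forall j\}$ then bounds $r$ specified entries by $p_j$, for each $j$. These entries are distinct and do not include the largest one. By (D) and a union bound,

$$\mathbb P(q_j\le p_j\ \forall j)\lesssim\pi(p).\tag{3}$$

**Step 3: the rows.** Suppose $\alpha\le1/2$. We claim that, for a fixed tree $e_1,\dots,e_\rho$ and all $t_j>0$,

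$$\mathbb P(H^2_{e_j}\le t_j\ \forall j)\lesssim\Big[\sum_{\sigma\in\mathbb D}\sigma^\alpha\prod_{j=1}^\rho t_j^{1/2}(\sigma+t_j)^{\alpha-1/2}\Big]^\rho .\tag{4}$$

Sort each vector $\sqrt{Q_a}$ and delete its largest coordinate. These operations do not increase Euclidean distances. By (D), the resulting vectors $\eta_a\in[0,1]^\rho$ are independent with densities $\lesssim\prod_b\eta_{a,b}^{2\alpha-1}$. The event in (4) implies $|\eta_{a,b}-\eta_{a',b}|\le\sqrt{t_j}$ for every edge $e_j=\{a,a'\}$ and every $b$. The integral of the density bound over this region factorizes over $b$.

Fix $b$. Split the region according to which symbol $a$ has the smallest value $\xi=\eta_{a,b}$, and root the tree at that symbol. For $y\ge\xi$ and $h>0$,

$$\int_{\eta\ge0,\ |\eta-y|\le h}\eta^{2\alpha-1}\,d\eta\ \lesssim\ h(y+h)^{2\alpha-1}\ \le\ h(\xi+h)^{2\alpha-1}.$$

The first inequality follows by treating $y\ge2h$ and $y<2h$ separately. Integrating out leaves one at a time bounds the factor for $b$ by a constant times

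$$\int_0^1\xi^{2\alpha-1}\prod_j\sqrt{t_j}\,(\xi+\sqrt{t_j})^{2\alpha-1}\,d\xi .$$

Substituting $\sigma=\xi^2$ and splitting into dyadic intervals proves (4).

**Step 4: summation.** For $\alpha>1/2$, the density of $(W,Q^u)$ is at most a constant times its density for $\alpha=1/2$, and $\psi(\delta)=\delta^\mu$ in both cases. So assume $\alpha\le1/2$.

Split according to $q_j\in(p_j/2,p_j]$ with $p\in\mathbb D^\rho$, and sum over the finitely many ordered trees. Apply (2), (3) and (4) with $t_j=2\delta/p_j$. Expanding the power in (4) and collecting exponents gives

$$\mathbb P(g\le\delta)\lesssim\delta^\omega\sum_{p,\sigma\in\mathbb D^\rho}\ \prod_{j,b=1}^\rho\varphi\Big(\frac{p_j\sigma_b}{\delta}\Big),$$

where

$$\varphi(y)=y^{\alpha/\rho}(1+y)^{\alpha-1/2}\le\min\{y^{\alpha/\rho},y^\gamma\}.$$

Write $p_j=2^{-i_j}$, $\sigma_b=2^{-l_b}$ and $\delta=2^{-L}$, with $L\ge1$.

- If $\gamma>0$, the bound $\varphi(y)\le y^\gamma$ shows that the sum is $\lesssim\delta^{-\gamma\rho^2}=\delta^{\mu-\omega}$.
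- If $\gamma=0$, the product is at most $\prod_j2^{-\alpha(i_j-L)_+}\prod_b2^{-\alpha(l_b-L)_+}$. The sum is $\lesssim L^{2\rho}$.
- If $\gamma<0$, the factor indexed by $(j,b)$ is at most $2^{-c'|L-i_j-l_b|}$ for some $c'>0$. Keep only the factors with $j=1$ or $b=1$. Summing over $i_j$ and $l_b$ for $j,b\ge2$ contributes a constant. What remains is $\sum_{i_1,l_1\ge0}2^{-c'|L-i_1-l_1|}\lesssim L$.

In each case $\mathbb P(g\le\delta)\lesssim\psi(\delta)$. ∎

### B.2 A Product Bound

**Lemma 9.** *We have $g(u,v,z)\ge A(P_{v,z})\,B(P_{u|v})$, where $\mathbb EA^{-\tau}<\infty$ for $0<\tau<\omega$ and $\mathbb EB^{-\tau}<\infty$ for $0<\tau<\lambda$.*

**Proof.** Let $A=\prod_jq_j^{1/\rho}$. Let $B$ be the minimum of $\prod_j(H^2_{e_j})^{1/\rho}$ over spanning trees of $\mathcal X$. Then (2) gives $g\ge AB$. By (3),

$$\mathbb EA^{-\tau}\lesssim\sum_{p\in\mathbb D^\rho}\prod_jp_j^{r\alpha-\tau/\rho},$$

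which is finite for $\tau<\omega$.

For $B$ we may again assume $\alpha\le1/2$. Given $\tau<\lambda$, choose $\beta\in[\alpha,1/2]$ with $\tau/\rho^2<\beta<\omega/\rho^2$. Then $t^{1/2}(\sigma+t)^{\alpha-1/2}\le t^\beta\sigma^{\alpha-\beta}$ and $\alpha+\rho(\alpha-\beta)>0$. So (4) is at most $C_\beta\prod_jt_j^{\rho\beta}$. Since $\rho\beta>\tau/\rho$, dyadic summation gives $\mathbb EB^{-\tau}<\infty$. ∎

### B.3 Nearly Equal Rows

**Lemma 10.** *Let $Q_1,\dots,Q_r$ be i.i.d. $\mathrm{Dir}(\alpha)$, and put $\chi_a=\chi^2(Q_a\|Q_r)$ for $a\in[\rho]$. For $t\in(0,1]^\rho$,*

$$\mathbb P(\chi_a\le t_a\ \forall a)\gtrsim\sum_{\substack{\sigma\in\mathbb D^\rho\\ \min_b\sigma_b\ge\max_at_a}}\ \prod_b\sigma_b^\alpha\prod_{a,b}t_a^{1/2}\sigma_b^{\alpha-1/2}.\tag{5}$$

*In particular, $\mathbb P\big(\max_{a,a'}H^2(Q_a,Q_{a'})\le t\big)\gtrsim t^\lambda$ for scalar $t\in(0,1]$.*

**Proof.** Put $h=1/(4r)$. For each $\sigma$ in the sum, consider the event

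$$Q_r(b)\in(h\sigma_b/2,\ h\sigma_b],\qquad |Q_a(b)-Q_r(b)|\le\tfrac h4\sqrt{t_a\sigma_b}\qquad(a,b\in[\rho]).$$

These events are disjoint. On each, $Q_a(b)\asymp\sigma_b$ for $b\in[\rho]$, and the last entry of every row is at least $1/2$. By (D), the probability of the event is comparable to the corresponding summand. Moreover, $\chi_a\le t_a(\rho h+\rho^2h^2)/8\le t_a$ on the event. This proves (5).

For the last statement, take all $t_a=t/4$ and use $H^2\le\chi^2$ and the triangle inequality. The term with all $\sigma_b=1$ is $\asymp t^\mu$. The term with all $\sigma_b\in[t/4,t/2)$ is $\asymp t^\omega$. ∎

## Appendix C. Proofs of Theorem 2 and Proposition 5

**Proof of Theorem 2.** Put $K=\min\{\log k,n/N\}$, so that $K\to\infty$. The threshold (1) decreases in $n$, and $\log(KN+1)\lesssim\log d$. Hence

$$36r\epsilon_{n,d}\le\delta:=CK^{-1}(k\log^mk)^{-1/\lambda}$$

for a constant $C$. By Theorem 1, Lemma 3 and a union bound over at most $3k$ gaps, the error probability is at most $1/d+O(k\psi(\delta))=1/d+O(K^{-\lambda})$. ∎

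**Proof of Proposition 5.** Put $\epsilon=\epsilon_{n,d}$ and $\delta=36r\epsilon$. Suppose that $\mathcal G$ holds, that $g(u,v)>\delta$ on all edges, and that $g(u,v,z)>\delta$ on *all* three-node paths.

Let the edge $\{u,v\}$ lie on the path between nonadjacent nodes $i$ and $j$, with $i$ on the side of $u$. By symmetry we may assume $j\ne v$. Lemma 8 gives

$$\hat I(i;j)\le\hat I(u;j)+\epsilon<\hat I(u;v)-2\epsilon.$$

True edges have weight above $4\epsilon$, while pairs from different components have weight below $\epsilon$. So each true edge is the unique heaviest pair leaving the subtree below it, and it belongs to $\hat T$. The other edges of $\hat T$ must join different components, and they are pruned. Thus CLThres is correct.

It remains to bound the probability of a small gap. There are no gaps if $k=0$, and otherwise we may assume $\delta\le1/2$. By Lemma 3, the edges contribute at most $C_\tau k\delta^\tau$.

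Fix a node $v$ of degree $\Delta\ge2$, root its component at $v$, and put $\theta=\lambda/\omega\le1$. For a neighbor $u$, the variable $B_u$ of Lemma 9 is independent of the variables $A_z$ of the other neighbors. Markov's and Jensen's inequalities give

$$\mathbb P\Big(\min_{z\ne u}A_zB_u\le\delta\Big)\le\delta^\tau\,\mathbb EB^{-\tau}\,\big(\Delta\,\mathbb EA^{-\tau/\theta}\big)^\theta\le C_\tau\delta^\tau\Delta^\theta,$$

because $\tau/\theta<\omega$. Summing over $u$ and $v$, and enlarging $C_\tau$, completes the proof. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 6

Fix any rooting of $F$. For a node $v$ of degree $\Delta\ge3$, let $\mathcal B_v$ be the event that $v$ has distinct children $u,z$ such that $\{u,z\}$ outranks $\{u,v\}$. On this event, $\hat T$ cannot contain both $\{u,v\}$ and $\{v,z\}$, since replacing the first by $\{u,z\}$ would improve the tree. It suffices to bound the probability of $\mathcal B=\bigcup_v\mathcal B_v$ from below.

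Let $Y_v=(P_v,\mathbf x_v)$. Given $Y_v$, the pairs $(Q^u,\mathbf x_u)$ of the children of $v$ are i.i.d. Put

$$w=\frac{\Delta^{-1/\omega}}{2r^2},\qquad h=n\Delta^{-1/\omega},\qquad t=\min\Big\{1,\frac1{9h}\Big\}.$$

**Step 1: weak children.** Call a child $u$ *weak* if the rows of $Q^u$ are pairwise within squared Hellinger distance $t$. By Lemma 10, this has probability $\gtrsim t^\lambda$, independently of $Y_v$. Let $L_{\mathbf y}$ be the law of $\mathbf x_u$, given that $u$ is weak and $\mathbf x_v=\mathbf y$. Define

$$a(\mathbf y,\mathbf y')=L_{\mathbf y}\{s(\cdot,\mathbf y')>s(\cdot,\mathbf y)\}+\tfrac12L_{\mathbf y}\{s(\cdot,\mathbf y')=s(\cdot,\mathbf y)\}.$$

Suppose $\mathbf y$ and $\mathbf y'$ differ in at most $h$ places. For each weak matrix, the two product laws are within total variation $\sqrt{ht}\le1/3$. The same then holds for their mixtures $L_{\mathbf y}$ and $L_{\mathbf y'}$. Therefore

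$$a(\mathbf y,\mathbf y')+a(\mathbf y',\mathbf y)\ge2/3.\tag{6}$$

**Step 2: near-copies.** For a child $z$, let $\mathcal S$ be the event that all diagonal entries of $P_{v,z}$ are at least $1/(2r)$ and all other entries are at most $w$. The event holds if the off-diagonal entries lie in $[0,w]$ and the first $r-1$ diagonal entries lie in $[\frac1{2r},\frac1{2r}+\frac1{2r^2}]$. By (D), $\mathbb P(\mathcal S)\gtrsim w^\omega\asymp1/\Delta$.

Conversely, $\mathcal S$ forces every off-diagonal entry of $Q^z$ to be at most $2rw\le1/r$. Since $Q^z$ is independent of $Y_v$, (D) gives $\mathbb P(\mathcal S\mid Y_v)\lesssim1/\Delta$.

Let $\mathcal C$ be the event that $\mathcal S$ holds and that $\mathbf x_v,\mathbf x_z$ differ in at most $h$ places. For a table in $\mathcal S$, the expected number of differences is at most $r^2nw=h/2$. So $\mathbb P(\mathcal C)\ge\mathbb P(\mathcal S)/2$.

Call $z$ a *rival* if $\mathcal C$ holds and $a(\mathbf x_v,\mathbf x_z)\ge1/3$. Both $\mathcal S$ and the law of $P_{v,z}$ are invariant under transposition. Hence $(\mathbf x_v,\mathbf x_z)$ is exchangeable given $\mathcal C$, and (6) shows that $z$ is a rival with probability at least $\mathbb P(\mathcal C)/2$.

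The function $f(Y_v)=\mathbb P(z\text{ is a rival}\mid Y_v)$ thus satisfies $\mathbb Ef\ge c_1/\Delta$ and $f\le C_1/\Delta$. Call $v$ *exposed* if $f(Y_v)\ge c_1/(2\Delta)$. Then

$$\mathbb P(v\text{ is exposed})\ge c_2:=c_1/(2C_1).$$

**Step 3: one hub.** Choose two disjoint groups of children of $v$, each of size at least $\Delta/4$. Condition on a value of $Y_v$ for which $v$ is exposed. The first group contains a rival with probability at least $1-e^{-c_1/8}$. Independently, the second contains a weak child with probability $\gtrsim\min\{1,\Delta t^\lambda\}$.

Take the first rival $z$ and the first weak child $u$. Given their identities and $\mathbf x_z$, the column $\mathbf x_u$ has law $L_{\mathbf x_v}$. So $\{u,z\}$ outranks $\{u,v\}$ with probability $a(\mathbf x_v,\mathbf x_z)\ge1/3$. Consequently,

$$b_v:=\mathbb P(\mathcal B_v\mid Y_v)\ge c_3\beta_v\mathbf 1\{v\text{ is exposed}\},\qquad\beta_v=\min\{1,\Delta^{1+\lambda/\omega}n^{-\lambda}\}.$$

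**Step 4: all hubs.** If $n\le S(F)^{1/\lambda}$, then $\sum_v\beta_v\ge1$. The $\beta$-weighted fraction of exposed nodes lies in $[0,1]$ and has mean at least $c_2$. It is therefore at least $c_2/2$ with probability at least $c_2/2$. With that probability, $\sum_vb_v\ge c_4:=c_2c_3/2$.

Reveal the marginals and columns of the roots. Then visit the nodes, parents before children. At $v$, reveal the matrices and columns of its children, and the tie-breakers of all pairs among $v$ and its children. No pair occurs at two nodes, so the conditional probability of $\mathcal B_v$ given the past is $b_v$. Decomposing $\mathcal B$ by the first event to occur gives

$$\mathbb P(\mathcal B)\ge\mathbb E\Big[\mathbf 1_{\mathcal B^c}\sum_vb_v\Big]\ge c_4\big(c_2/2-\mathbb P(\mathcal B)\big).$$

Hence $\mathbb P(\mathcal B)\ge c:=c_2c_4/(2+2c_4)$.

The same argument applies to each component separately, and the resulting events are independent. This gives the second statement of Theorem 4. ∎

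**Proof of Corollary 6.** A star with $k\ge3$ edges has $S^{1/\lambda}=k^\nu$, which gives (a).

For (b), split the edges evenly among $M$ disjoint stars. Let $M\to\infty$ slowly enough that $M\le k/3$ and $\lfloor k/M\rfloor^\nu\ge n$, and apply Theorem 4.

For (c), every forest has $S(F)\le2k\cdot k^{\lambda/\omega}=2k^{\lambda\nu}$, and $\epsilon_{n,d}\le C_\zeta k^{-\nu-\zeta}$. Apply Proposition 5 with $\tau<\lambda$ chosen so that $\tau(\nu+\zeta)>\lambda\nu$. ∎

## Appendix E. Proof of Theorem 7

Put $K=\min\{\log k,\sqrt{N/n}\}$ and $\delta=K(k\log^mk)^{-1/\lambda}$. Then $\delta\to0$ and

$$n\delta=o(\log d),\qquad k\psi(\delta)\asymp K^\lambda\to\infty .\tag{7}$$

Let $p_0=\delta^{\lambda/(4\omega)}\ge\delta^{1/4}$, and let $\mathcal P=(\mathbb D\cap[p_0,1])^\rho$. For large $k$ we have $\delta^\lambda\ge d^{-2}$. Hence $|\mathcal P|\lesssim\log^\rho d$, and $\pi(p)\ge p_0^\omega\ge d^{-1/2}$ for all $p\in\mathcal P$.

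**Step 1: independent leaves.** Color the nodes red or blue by independent fair coins. Let $V_b$ be the set of blue nodes, and let $U$ be the set of red leaves whose neighbor is blue. Reveal the coloring, the set $U$ and the forest $F'$ induced on $V\setminus U$.

Every way of attaching the nodes of $U$ to blue nodes gives a forest with $k$ edges. It also gives the same set $U$, because the neighborhoods of the other red nodes are unchanged. So the neighbors $J_u$, $u\in U$, are conditionally i.i.d. and uniform on $V_b$.

With probability tending to one, $|V_b|\ge d/3$ and $|U|\ge k/13$. To prove the second bound, condition on the vertex sets of the components. The components are then independent uniform labeled trees, and those with at least two nodes cover between $k$ and $2k$ nodes.

In such a tree on $\ell\ge2$ nodes, the degree of a node is one plus its number of occurrences in a uniform Prüfer word of length $\ell-2$. Each node is therefore a leaf with probability at least $1/e$, the leaf indicators have nonpositive covariances, and $\mathbb E\deg(v)^2\le5$. By Chebyshev's inequality, $F$ has at least $k/3$ leaves with probability tending to one.

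Given $F$, each leaf belongs to $U$ with probability $1/4$. Two such events are independent unless the corresponding edges meet. Thus $\mathbb E\,\mathrm{Var}(|U|\mid F)\lesssim\mathbb E\sum_v\deg(v)^2\le10k$, and Chebyshev's inequality gives the bound on $|U|$.

**Step 2: many candidates at every scale.** Choose the roots outside $U$. The columns outside $U$ then have the law given by $\mathbb P_{F'}$, independently of all $J_u$ and $Q^u$ with $u\in U$. Reveal these columns too. For $p\in\mathcal P$, define

$$C_p=\{v\in V_b:\ \text{each }a\in[\rho]\text{ occurs at most }2rnp_a\text{ times in }\mathbf x_v\}.$$

Generate the parameters and columns of $F'$ one node at a time, parents first. For a non-root node, (D) shows that with probability $\gtrsim\pi(p)$, all $r$ rows of its matrix give mass at most $p_a$ to each $a\in[\rho]$. The $\mathrm{Dir}(r\alpha)$ marginal of a root has the same property with probability $\gtrsim\pi(p)$. In either case, Markov's inequality shows that the counts then satisfy the required bounds with probability at least $1/2$, whatever the past.

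So $|C_p|$ stochastically dominates a binomial variable with $|V_b|$ trials and success probability $\gtrsim\pi(p)$. By Chernoff's bound and a union bound, with probability tending to one,

$$|C_p|\gtrsim|V_b|\,\pi(p)\gtrsim d^{1/2}\qquad\text{for all }p\in\mathcal P.\tag{8}$$

Fix revealed data for which (8) and the bounds of Step 1 hold.

**Step 3: decoding one leaf.** Give the estimator each matrix $Q^u$, $u\in U$, as well. The triples $(J_u,Q^u,\mathbf x_u)$ are conditionally i.i.d. The best probability of identifying every $J_u$ is therefore $(1-e_*)^{|U|}$, where $e_*$ is the Bayes error for one leaf.

Fix that leaf's matrix $Q$, with $\chi_a$ as in Lemma 10. Call $p\in\mathcal P$ *admissible* if $p_a\chi_a\le\delta$ for all $a$. Let $L_v$ be the law of the leaf's column when its neighbor is $v$, and put $R=Q_r^{\otimes n}$. For admissible $p$ and $v\in C_p$, (7) gives

$$1+\chi^2(L_v\|R)\le\prod_{a}(1+\chi_a)^{2rnp_a}\le\Lambda:=e^{2r^2n\delta}=d^{o(1)}.$$

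For any disjoint decision regions $\mathcal D_v$, two applications of the Cauchy-Schwarz inequality give

$$\sum_{v\in C_p}L_v(\mathcal D_v)\le\sum_{v\in C_p}\sqrt{\Lambda R(\mathcal D_v)}\le\sqrt{\Lambda|C_p|}\le|C_p|/2 .$$

The last step holds for large $k$ by (8). The error probability given $Q$ is thus at least $|C_p|/(2|V_b|)\gtrsim\pi(p)$.

The admissible vectors form a product of dyadic ranges, so the sum of $\pi(p)$ over them is at most a constant times its largest term. Average over $Q$ and apply (5) with $t_a=\delta/p_a\le1$. This gives

$$e_*\gtrsim\sum_{p\in\mathcal P}\pi(p)\,\mathbb P(\chi_a\le\delta/p_a\ \forall a)\gtrsim\delta^\omega\sum_{\substack{p\in\mathcal P,\ \sigma\in\mathbb D^\rho\\ p_a\sigma_b\ge\delta\ \forall a,b}}\ \prod_{a,b}\Big(\frac{p_a\sigma_b}\delta\Big)^\gamma .$$

**Step 4: summation.** We bound the last sum from below.

- If $\gamma>0$, the term with all $p_a=\sigma_b=1$ equals $\delta^{\mu-\omega}$.
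- If $\gamma=0$, every pair $p,\sigma\in\mathcal P$ contributes $1$, since $p_0^2\ge\delta$. There are $\asymp\log^{2\rho}(1/\delta)$ such pairs.
- If $\gamma<0$, let all $p_a$ equal a common $y\in\mathbb D\cap[p_0,1]$, and let all $\sigma_b$ equal the element of $\mathbb D$ in $[\delta/y,2\delta/y)$. This gives $\asymp\log(1/\delta)$ terms, each $\asymp1$.

In all cases $e_*\gtrsim\psi(\delta)$. The probability of exact recovery is therefore at most $o(1)+\exp(-c'k\psi(\delta))$ for a constant $c'>0$, and this tends to zero by (7). ∎
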